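# Exact Arrest of Nonpenetrating Cracks by Small Inclusions in Plane Elastic Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far inclusions can change the energy release rate at the tip of a straight crack in a homogeneous, possibly anisotropic, plane elastic body. The crack faces obey frictionless nonpenetration conditions, and inclusions may not touch the crack. For every body force giving a nonzero rate, we construct two smooth rigid inclusions, in an arbitrarily small neighborhood of the tip, which make the rate exactly zero. Any positive value can be prescribed as well. One smooth elastic inclusion gives the zero rate if its stiffness exceeds a threshold depending only on the surrounding material. The shapes depend on the force. For low-contrast inclusions near the tip, we prove a lower bound which excludes a zero rate and whose exponent is of sharp order in the contrast.

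**Keywords** Rigid inclusion · Elastic inclusion · Crack arrest · Nonpenetration condition · Energy release rate · Control problem

## 1 Introduction

Particles and fibers are added to brittle materials in order to lower the energy release rate at crack tips, and it is natural to ask how much can be gained in this way. The control of cracks by applied forces goes back to [1]; see also [2], and [3], where a source term cancels the singularity for the Laplacian. Inclusions are passive controls, since they can only redistribute the given load. An antiplane design problem of this kind is relaxed in [4]. For plane elasticity with nonpenetration, Khludnev, Leugering and Specovius-Neugebauer [5] proved that optimal rigid and elastic inclusions exist in compact families of shapes kept away from the crack. Later work has provided shape and topological sensitivities of such costs [6–8]. First-order shielding formulas are known for linear crack models [9, 10], and singularities are known to disappear for special combinations of geometry and antiplane load [11]. As far as we know, the optimal value in the plane problem has not been determined, nor is it known whether optimal shapes exist without compactness.

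We address both questions for a straight crack, an arbitrary constant elasticity tensor $A$, and an arbitrary $C^1$ body force with nonzero energy release rate. Two smooth rigid inclusions, as small as we wish and disjoint from the crack, can give the rate any value in $[0,\infty[$. In particular, they can cancel it exactly. One smooth elastic inclusion can also cancel it if its tensor is at least $\Lambda A$, where $\Lambda$ depends only on $A$. The shapes are adapted to the force.

For a small contrast $\beta$, cancellation by small inclusions is impossible. An inclusion lying between the distances $d$ and $\rho$ from the tip, with $\rho$ small and $d\le\rho/2$, leaves at least the fraction $(d/\rho)^{C\beta}$ of the rate. For the tensors $(1\pm\beta)A$, this is sharp up to the value of $C$, and no optimal shape exists among small smooth inclusions.

The construction works like a clothespin. A rigid disc around the tip is cut into two pieces. Two narrow parts of the cut act as a hinge, placed so that the load presses the pieces together across the tip. A small shift of the hinge then removes the sliding singularity. This uses rigid rotations, which are absent from antiplane models. Several ingredients are familiar: hinged mechanisms in composites [12], narrow gaps acting as springs [13], Rice's clamped strip [14], energy decay of Saint-Venant type [15], and complex variable and barrier arguments for the thin obstacle problem [16].

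Section 2 states the problems. Sections 3 and 4 describe solutions near the tip and between two rigid jaws. The lever is constructed in Sect. 5. The results for rigid and stiff inclusions are proved in Sect. 6, and those for low contrast in Sect. 7.

## 2 Formulation of the Equilibrium and Control Problems

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$. The crack is $\gamma=\,]-l,0[\,\times\{0\}$, with $\bar\gamma\subset\Omega$, and $\Omega_\gamma=\Omega\setminus\bar\gamma$. We study the tip at the origin. Denote by $B_s(x)$ the open disc of radius $s$ about $x$, put $B_s=B_s(0)$, and let $B_s^+$ be the upper half of $B_s$. The radius $\rho$ always satisfies $\rho<l$ and $B_\rho\subset\Omega$.

The jump $[v]$ is the upper trace minus the lower trace. The space $\mathcal R$ of rigid displacements consists of the fields $c+\vartheta x^\perp$, where $x^\perp=(-x_2,x_1)$.

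Let $A=\{a_{ijkl}\}$ be a constant, symmetric, positive definite elasticity tensor, $\sigma(v)=A\varepsilon(v)$, and $f\in C^1(\overline\Omega)^2$. Put

$$a(v,w)=\int\sigma(v):\varepsilon(w),\qquad \|v\|_D^2=\int_D\sigma(v):\varepsilon(v),\qquad \Pi(v)=\frac12\|v\|_\Omega^2-\int_\Omega f\cdot v. \tag{1}$$

Derivatives and integrals are taken off the crack. If $D$ is omitted, it is the whole domain of the field. The admissible set is

$$K=\{v\in H^1(\Omega_\gamma)^2\mid v=0\text{ on }\Gamma,\ [v_2]\ge0\text{ on }\gamma\}.$$

An inclusion is an open set $\omega$ with $\bar\omega\subset\Omega_\gamma$. If it is *rigid*, the displacement $u$ minimizes $\Pi$ over the fields in $K$ that agree with an element of $\mathcal R$ on each component of $\omega$. If it is *elastic*, with a constant elasticity tensor $\tilde A$, then $u$ minimizes

$$\Pi(v)+\frac12\int_\omega(\tilde A-A)\varepsilon(v):\varepsilon(v)$$

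over $K$. Both problems are uniquely solvable. For two elastic inclusions $\omega,\omega'$ with the same tensor, adding the variational inequalities gives

$$\|u-u'\|_\Omega\le C(A,\tilde A)\,\|u\|_{\omega\triangle\omega'}; \tag{2}$$

cf. [5, (114)]. If $(1-\beta)A\le\tilde A\le(1+\beta)A$ as quadratic forms, the constant can be taken as $\beta/(1-\beta)$.

The derivative of the minimal energy with respect to the crack length is $G(\omega)=J(u;\eta)$, where

$$J(u;\eta)=\int\Big\{\frac12\sigma(u):\varepsilon(u)\,\eta_{,1}-\sigma_{ij}(u)u_{i,1}\eta_{,j}+\eta f\cdot u_{,1}\Big\}. \tag{3}$$

Here $\eta\in C_0^\infty(\Omega)$ equals 1 near the origin and vanishes near $\bar\omega$ and near the other tip. This is [5, (47), (104)] after an integration by parts. Its derivation is local, so the number of components of $\omega$ plays no role. The energy release rate is $-G(\omega)\ge0$.

Let $\Xi_1(\rho)$ be the set of all smooth Jordan domains with closure in $B_\rho\setminus\bar\gamma$. Let $\Xi_2(\rho)$ consist of the unions of two such domains with disjoint closures. For either class, the control problem is:

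$$\text{Find}\quad\omega\in\Xi\quad\text{s.t.}\quad G(\omega)=\sup_{\omega'\in\Xi}G(\omega'). \tag{4}$$

For local arguments, we replace $\gamma$ with the negative half-axis $\gamma_\infty$. A field $v$ on $D\setminus\bar\gamma_\infty$, of class $H^1$ on bounded parts of this set, is a *local solution* in $D$ with load $f\in L^\infty$ if $[v_2]\ge0$ and

$$a(v,w)\ge\int f\cdot w \tag{5}$$

for all $w\in H^1(D\setminus\bar\gamma_\infty)^2$ of bounded support with $w=0$ on $\partial D$ and $[v_2+w_2]\ge0$. The following facts will be used repeatedly.

- If $v,v'$ satisfy the nonpenetration condition, so does $\zeta v+(1-\zeta)v'$ for a Lipschitz function $0\le\zeta\le1$.
- For $\lambda,s>0$, the map $v\mapsto\lambda v(s\,\cdot)$ preserves local solutions and changes the load to $\lambda s^2f(s\,\cdot)$.
- Adding a rigid displacement to a solution does not change $J$, as one sees by testing with $\pm\eta e_i$. If $\eta\in C_0^\infty(D)$ vanishes near the tip, then $J(v;\eta)=0$, by comparison with $v(x+s\eta(x)e_1)$.
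- The Korn–Poincaré inequality, called Korn's inequality below, holds modulo $\mathcal R$ on slit discs and slit annuli centered at the tip. On a Lipschitz domain, nothing has to be subtracted if the field vanishes on a fixed part of the boundary or on a fixed fraction of the area. We use it in scale-invariant form.

Except in Sects. 5 and 6, the constants $C,c>0$ depend only on $A$.

## 3 Behavior of Solutions Near the Crack Tip

We need two classical facts of linear anisotropic elasticity [17, 18]. Both involve the same real, symmetric, positive definite $2\times2$ matrix $L$, one half of the Barnett–Lothe matrix of $A$.

(F1) Let $g\in H^{1/2}(\mathbb R)^2$ have compact support, and let $Eg$ be its Poisson extension to the upper half-plane. There is a dislocation field $u_g$, linear in $g$, with jump $g$ across the $x_1$-axis and $\|u_g\|\le C\|g\|_{H^{1/2}}$. It satisfies $\operatorname{div}\sigma(u_g)=0$ in both half-planes, and $\sigma(u_g)e_2=L\,\partial_2Eg$ on both sides of the axis.

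(F2) For $k\in\mathbb R^2$, there is an equilibrium field $S_k$ on the slit plane with traction-free faces and $[S_k]=k|x_1|^{1/2}$. It is linear in $k$, homogeneous of degree $1/2$, and smooth up to the faces away from the tip. For $f=0$ and $\eta=1$ near the tip,

$$J(S_k;\eta)=-\frac\pi8Lk\cdot k. \tag{6}$$

In particular, $a(S_k,w)=0$ for all $H^1$ fields $w$ on the slit plane with bounded support. Thus $S_k$ is a local solution if $k\in\mathcal C:=\mathbb R\times[0,\infty[$.

Suppose that $v$ is $H^1$ in both halves of $B_1$ and that $-\operatorname{div}\sigma(v)=f\in L^\infty$ in the sense of distributions in all of $B_1$. Local solutions have this property. Put $g=\zeta[v]$, where $\zeta\in C_0^\infty(-1,1)$ equals 1 on $[-3/4,3/4]$. Then $v-u_g$ has no jump in $B_{3/4}$, and it is $C^1$ there by interior regularity. Let $\tau=\sigma(v-u_g)e_2$ on the segment $|x_1|<1/2$ of the axis.

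If $\psi\in H^1(B_{1/2}^+)^2$ vanishes on the semicircle and is extended by zero, then

$$a(v,\psi)-\int f\cdot\psi=\int_{B_{1/2}^+}L\nabla Eg:\nabla\psi-\int\tau\cdot\psi\,dx_1, \tag{7}$$

$$\|Eg\|_{H^1(B_1^+)}+\|\tau\|_\infty\le C\big(\|v\|_{H^1}+\|f\|_\infty\big). \tag{8}$$

Both $g$ and $\tau$ are linear in $v$ and do not change when a rigid displacement is added.

**Lemma 3.1** *Let $v$ be a local solution in $B_1$ with $f=0$, let $k'\in\mathcal C$, and put $e=\|v-S_{k'}\|_{B_1}$. There is $k\in\mathcal C$ such that $|k-k'|\le Ce$ and $\|v-S_k\|_{B_s}\le Ces^{3/4}$ for $0<s\le1$.*

*Proof* We may assume $e>0$. Apply (7), (8) to $v-S_{k'}$, and write $z=x_1+ix_2$. By Korn's inequality and interior analyticity, $\tau$ extends holomorphically to a disc $B_{s_0}$, with $s_0=s_0(A)\le1/2$, and is bounded there by $Ce$. The field

$$y=k'\operatorname{Im}\sqrt z+Eg+\operatorname{Im}\int_0^zL^{-1}\tau$$

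is harmonic in $B_{s_0}^+$ and has trace $[v]$. Moreover, $\|\nabla(y-k'\operatorname{Im}\sqrt z)\|_{L^2}\le Ce$.

By (5) and (7), $y$ minimizes $\int L\nabla y:\nabla y$ for its own values on the semicircle, subject to $y=0$ on the positive half-axis and $y_2\ge0$ on the negative one. Since

$$L_{11}\,L\xi\cdot\xi=(L\xi)_1^2+(\det L)\,\xi_2^2,$$

the functions $(Ly)_1$ and $y_2$ minimize their Dirichlet integrals separately. Let $p$ be one of them, and let $\kappa'$ be the corresponding number $(Lk')_1$ or $k_2'$.

Flows tangent to the axis and supported in $B_{s_0}\setminus\{0\}$ preserve the constraints. Stationarity under these flows means that the Schwarz reflection of the Hopf differential $(p_{,2}+ip_{,1})^2$ is weakly holomorphic, hence holomorphic, in the punctured disc. Being integrable, it has at most a simple pole. Therefore the square of

$$\Psi=2\sqrt z\,(p_{,2}+ip_{,1})$$

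extends holomorphically to $B_{s_0}$. From $\|\Psi-\kappa'\|_{L^2(B_{s_0}^+)}\le Ce$, we obtain $|\Psi^2-\kappa'^2|\le Ce(|\kappa'|+e)$ in $B_{s_0/2}$. We claim that, for some $\kappa$,

$$|\kappa-\kappa'|\le Ce,\qquad|\Psi-\kappa|\le Ce|z|^{1/2}\quad\text{in }B_{s_0/4}^+. \tag{9}$$

Suppose that $|\kappa'|\ge C_1e$, with $C_1$ large. Then $\Psi=\pm\kappa'(\Psi^2/\kappa'^2)^{1/2}$ is holomorphic in $B_{s_0/2}$, and the $L^2$ bound forces the plus sign. Thus $|\Psi-\kappa'|\le Ce$, and (9) holds with $\kappa=\Psi(0)$.

If $|\kappa'|<C_1e$, choose $\kappa^2=\Psi^2(0)$. Then $|\kappa|\le Ce$ and $|\Psi-\kappa||\Psi+\kappa|\le C_2^2e^2|z|$. Where $C_2e|z|^{1/2}<|\kappa|$, exactly one factor is at most $C_2e|z|^{1/2}$. By connectedness, it is always the same factor, and we choose the sign of $\kappa$ accordingly. Elsewhere both factors are at most $3C_2e|z|^{1/2}$. This proves (9).

The number $\kappa$ is real, because $\Psi$ is real on the positive half-axis. Hence there is $k\in\mathbb R^2$, $|k-k'|\le Ce$, such that $\tilde y=y-k\operatorname{Im}\sqrt z$ satisfies $|\nabla\tilde y|\le Ce$ in $B_{s_0/4}^+$. The condition $[v_2]\ge0$ gives $k_2\ge0$.

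Finally, $v-S_k-\tilde y\,1_{\{x_2>0\}}$ has no jump. It solves the elasticity system whose right-hand side is the divergence of a tensor bounded by $Ce$. The interior $W^{1,8}$ estimate gives $\|\varepsilon(v-S_k)\|_{L^8(B_{s_0/8})}\le Ce$, and Hölder's inequality completes the proof. □

**Lemma 3.2** *There are $\beta_0,\theta\in\,]0,1/4[$ and $C_0\ge1$, depending only on $A$, with the following property. Let $u$ be a local solution in $B_s$ with load $f$ for a measurable tensor lying between $(1-\beta)A$ and $(1+\beta)A$, where $\beta\le\beta_0$. Put*

$$e(s,k)=s^{-1/2}\|u-S_k\|_{B_s}+C_0s^{3/2}\|f\|_\infty. \tag{10}$$

*Then for every $k\in\mathcal C$ there is $k^+\in\mathcal C$ with*

$$e(\theta s,k^+)\le\tfrac12e(s,k)+C\beta|k|,\qquad|k^+-k|\le C\big(e(s,k)+\beta|k|\big). \tag{11}$$

*Proof* Let $v$ be the local solution in $B_s$ for the tensor $A$ and zero load, with $v=u$ on $\partial B_s$. Denote the first term of (10) by $e'$. Adding the two variational inequalities yields

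$$\mu:=s^{-1/2}\|u-v\|_{B_s}\le C\big(\beta|k|+\beta e'+s^{3/2}\|f\|_\infty\big).$$

Lemma 3.1 provides $k^+$ with $|k^+-k|\le C(e'+\mu)$ and

$$(\theta s)^{-1/2}\|u-S_{k^+}\|_{B_{\theta s}}\le C\theta^{1/4}(e'+\mu)+\theta^{-1/2}\mu.$$

Fix $\theta$ with $C\theta^{1/4}\le1/4$, and then take $\beta_0$ small and $C_0$ large. □

Let $u$ be a local solution in $B_s$ for the tensor $A$. Iterating (11) with $\beta=0$, we find a unique $k(u)\in\mathcal C$ such that $e(s',k(u))\to0$ as $s'\to0$. For all $k\in\mathcal C$,

$$|k(u)-k|\le Ce(s,k),\qquad e(\theta^js,k(u))\le C2^{-j}e(s,k). \tag{12}$$

The vector $k(u)$ is *continuous* under convergence in $\|\cdot\|_{B_s}$ of local solutions with uniformly bounded loads. Indeed, if $u_n\to u$, then (12) gives $\limsup|k(u_n)-k(u)|\le C(e(s',k(u))+s'^{3/2}\sup\|f_n\|_\infty)$ for every $s'\le s$. Shrinking the support of $\eta$ in (3) and using (6), we also obtain

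$$G=J(u;\eta)=-\frac\pi8Lk(u)\cdot k(u). \tag{13}$$

Next we show that compression keeps the crack closed. Define the positive definite matrix $Q$ and an affine field $V^0$ by

$$Q_{ik}=a_{i2k2},\qquad b^0=-Q^{-1}e_2,\qquad V^0(x)=\tfrac12(1+x_2)\,b^0.$$

Then $\sigma(V^0)e_2=-e_2/2$, so $V^0$ is a local solution.

**Lemma 3.3** *There is $\delta_1=\delta_1(A)>0$ such that the following holds. If $v$ is a local solution in a unit disc centered on $\bar\gamma_\infty$ and $\|v-V^0\|_{H^1}+\|f\|_\infty\le\delta_1$, then $[v_2]=0$ in the concentric disc of radius $1/8$.*

*Proof* Take coordinates centered at the center of the disc. By (8), $\|Eg\|_{H^1(B_1^+)}\le C\delta_1$ and $|\tau+e_2/2|\le C\delta_1$. Hence $(L^{-1}\tau)_2\le-c_*$, where $c_*=(L^{-1})_{22}/4$.

Put $p=Eg_2-c_*x_2$. Testing (5) and (7) with $\psi=-\phi L^{-1}e_2/(L^{-1})_{22}$ gives

$$\int_{B_{1/2}^+}\nabla p\cdot\nabla\phi\le0 \tag{14}$$

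whenever $\phi$ vanishes on the semicircle and $0\le\phi\le p$ on the axis.

Let $p^+=\max(p,0)$. For $0\le\phi_0\in C_0^\infty(B_{1/2})$, the choice $\phi=\min(\phi_0,p^+)$ gives $\int|\nabla p^+|^2\le\int|\nabla(p^+-\phi_0)|^2$. So the even extension of $p^+$ is subharmonic. Since $p^+\le|Eg_2|$, we get $p\le C\delta_1$ in $B_{3/8}^+$. Where in addition $x_2\ge1/8$, the mean value property of $Eg_2$ gives $p\le-c_*/8+C\delta_1$.

For $|y|<1/8$, let $q=\frac12c_*((x_1-y)^2-x_2^2)$. If $\delta_1$ is small, these bounds give $p\le q$ on the upper semicircle of radius $1/4$ about $(y,0)$. The function $q$ is harmonic, with $q\ge0$ and $q_{,2}=0$ on the axis. Thus (14), with $\phi=(p-q)^+$ on this half-disc, gives $p\le q$. Consequently $0\le[v_2]\le\frac12c_*(x_1-y)^2$ near every such $y$, and the assertion follows. □

By Korn's inequality, there is therefore $\delta_2=\delta_2(A)>0$ such that, for local solutions in $B_1$,

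$$\|v-V^0\|_{B_1}+\|f\|_\infty\le\delta_2\quad\Longrightarrow\quad[v_2]=0\text{ near the tip, and }k_2(v)=0. \tag{15}$$

## 4 A Crack Between Two Rigid Jaws

In this section $f=0$. Put $Z_m(y)=\,]y-m,y+m[\,\times\,]-1,1[$ and $Z_m=Z_m(0)$.

**Lemma 4.1** *Let $v,v'$ be local solutions in $Z_m(y)$, $m\in\mathbb N$. Suppose that on the horizontal sides $v-v'$ agrees with a Lipschitz field $z$ without jump, where $|\nabla z|\le\delta$. Then*

$$\|v-v'\|_{Z_1(y)}^2\le Ce^{-cm}\|v-v'\|_{Z_m(y)}^2+C\delta^2. \tag{16}$$

*Proof* Put $w=v-v'-z$ and $F_j=\|w\|_{Z_j(y)}^2$. Let $\zeta(x_1)$ be a cutoff equal to 1 on $Z_j(y)$ and to 0 outside $Z_{j+1}(y)$. Testing the two inequalities with $\mp\zeta w$ gives $a(v-v',\zeta w)\le0$. Korn's inequality applies to $w$ on each unit square adjacent to a horizontal side. Hence

$$F_j\le C(F_{j+1}-F_j)+\tfrac12F_{j+1}+Cj\delta^2.$$

This implies $F_j\le e^{-c}F_{j+1}+Cj\delta^2$, and iteration gives (16). □

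For $b\in\mathbb R^2$, the local solutions in $Z_m$ with boundary values $\frac12(1+x_2)b$ have energy $O(m)$. By (16), they converge strongly on bounded sets as $m\to\infty$. The limit $V_b$ is a local solution in the infinite strip, equal to $0$ on the lower side and to $b$ on the upper side. Again by (16), $\sup_y\|V_b\|_{Z_1(y)}<\infty$, and these properties determine $V_b$. In particular, $V_{b^0}=V^0$.

**Lemma 4.2** *There are $\delta_0>0$ and $c_0\ne0$ such that, for $|b-b^0|\le\delta_0$,*

$$\|V_b-V^0\|_{B_1}\le\delta_2/4,\qquad k(V_b)=\big(c_0(Qb)_1,\,0\big). \tag{17}$$

*Proof* By (16) and Korn's inequality, the $H^1$ norm of $V_b-V^0$ on each $Z_1(y)$ is at most $C|b-b^0|$. For small $\delta_0$, this proves the first assertion, and Lemma 3.3 shows that the whole crack is closed. For a closed crack, the test fields in (5) do not depend on the solution. Convex combinations of such solutions are thus solutions. Hence $V_b$ and $k(V_b)$ are affine in $b$, and $k_2(V_b)=0$.

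Put $b'=b-Q_{11}^{-1}(Qb)_1e_1$. Then $(Qb')_1=0$, and $(Qb')_2<0$ if $\delta_0$ is small. The fields

$$\tfrac12(1+x_2)b,\qquad\tfrac12(1+x_2)b'+(b-b')1_{\{x_2>0\}}$$

are local solutions in the right and left half-strip, respectively. By (16), $V_b$ approaches them in $H^1$ on $Z_1(y)$ as $y\to\pm\infty$.

Horizontal inner variations preserve the boundary values of $V_b$. So, as in [14], we may evaluate $J$ with a function $\eta(x_1)$ whose two transition intervals move to infinity. Together with (13), this gives

$$\frac\pi8L_{11}k_1(V_b)^2=\frac14\big(Qb\cdot b-Qb'\cdot b'\big)=\frac{(Qb)_1^2}{4Q_{11}}.$$

Two affine functions on a disc with equal squares agree up to a fixed sign. Lemma 4.2 is proved. □

## 5 Construction of the Lever

Fix $k\in\mathcal C$ with $|k|=1$, and write $S=S_k$. Let $\omega$ be a bounded open set, which here may meet the crack. A *competitor* for $\omega$ is a field $v$, of class $H^1$ on every slit disc, such that $[v_2]\ge0$, $\|v-S\|<\infty$, and $v$ agrees with an element of $\mathcal R$ on each component of $\omega$. Cutting off $S$ near $\omega$ gives one competitor. By Korn's inequality and the direct method, there is a competitor $U[\omega]$ minimizing $\|v-S\|$. It is unique modulo $\mathcal R$.

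Let $\zeta_R$ be a standard cutoff between $B_R$ and $B_{2R}$. If $\|w\|<\infty$, Korn's inequality on the slit annulus provides $r_R\in\mathcal R$ such that

$$w_R:=\zeta_R(w-r_R)\quad\text{satisfies}\quad\|w_R-w\|\le C\|w\|_{\mathbb R^2\setminus B_R}\to0. \tag{18}$$

It follows that a competitor $U$ is the minimizer if and only if $a(U,w)\ge0$ for all $w$ of bounded support such that $U+w$ is a competitor.

**A rigid disc around the tip.** Let $D=B_1(\xi e_1)$ with $\xi\in\{0,1/2\}$, and normalize $U=U[D]$ by $U=0$ in $D$. The two fields obtained in this way are translates of each other. This follows from the characterization just given, since $\nabla S(x-\xi e_1)-\nabla S(x)=O(|x|^{-3/2})$ at infinity.

Let $Y$ be the point where the crack enters $D$, and let $n$ be the outer normal of $D$. The exterior traction $T=\sigma(U)n$ is smooth on $\partial D\setminus\{Y\}$. It is not identically zero. Otherwise $U$ would solve the elasticity system across the circle and vanish everywhere by analyticity, contradicting $\|U-S\|<\infty=\|S\|$.

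For at least one of the two discs, $x^\perp\cdot T\not\equiv0$. Indeed, if not, the traction on $\partial B_1$ would satisfy $x^\perp\cdot T=(x+e_1/2)^\perp\cdot T=0$. This gives $T_2=0$ and then $T_1=0$. We fix such a disc.

Test the inequality for $U$ with $-\zeta U$, where $\zeta$ is a cutoff between $B_\varrho(Y)$ and $B_{2\varrho}(Y)$. The field $U$ vanishes on a fixed fraction of each half of the annulus. Hence $\|U\|^2_{B_\varrho(Y)}\le C\|U\|^2_{B_{2\varrho}(Y)\setminus B_\varrho(Y)}$ for small $\varrho$. Hole filling and boundary regularity yield $\alpha\in\,]0,1]$ with

$$\|U\|_{B_\varrho(Y)}\le C\varrho^\alpha,\qquad|T(x)|\le C|x-Y|^{\alpha-1}. \tag{19}$$

Thus $T$ is integrable. Cutting off near $Y$, we obtain

$$a(U,w)=-\int_{\partial D}T\cdot w \tag{20}$$

for compactly supported Lipschitz fields $w$ without jump.

For $X\in\partial D\setminus\{Y\}$ and $r\in\mathcal R$, let $W(r)$ be the integral of $T\cdot r$ over the counterclockwise arc from $X$ to $Y$. We fix $X$ so that the moment $W(x^\perp)$ is nonzero.

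**The hinge.** Put $P=p\,(b^0)^\perp$, where $p$ has the sign of $W(x^\perp)$. Take $|p|$ so small that $P\in D$ and $M:=W((x-P)^\perp)$ has the same sign. For small $\delta>0$, the points $P_\pm=P\pm\delta e_2$ lie in $D$, off the $x_1$-axis. For $t\in[-1,1]$, define a positive definite form on $\mathcal R$ by

$$H_t(r)=e^{t}\,Qr(P_+)\cdot r(P_+)+e^{-t}\,Qr(P_-)\cdot r(P_-), \tag{21}$$

and let $r_t$ minimize $\frac12H_t-W$.

Writing $r=c+\vartheta(x-P-\delta\tanh t\,e_2)^\perp$, we have

$$H_t(r)=2\cosh t\;Qc\cdot c+\frac{2\delta^2Q_{11}}{\cosh t}\,\vartheta^2.$$

For the minimizer, $c=O(1)$ and $\vartheta=(M+O(\delta))\cosh t/(2\delta^2Q_{11})$ as $\delta\to0$. Since $-P^\perp=pb^0$, it follows that

$$r_t(0)=\lambda_tb_t,\qquad\lambda_t=p\vartheta>0,\qquad b_t=b^0+\frac\delta p\tanh t\;e_1+O(\delta^2). \tag{22}$$

Recall that $(Qb^0)_1=0$. We fix $\delta$ so small that $|b_t-b^0|\le\delta_0$ for all $t$, and that $(Qb_t)_1$ has opposite signs at $t=1$ and $t=-1$.

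**The cut.** Choose a smooth simple arc $\Sigma$ from $Y$ to $X$, lying in $D$ apart from its ends, with the following properties:

- it first follows the $x_1$-axis to a point beyond the origin;
- it passes through $P_+$ and $P_-$ along short horizontal segments, from left to right;
- it ends with a radial segment.

Let $s\in[0,\ell]$ be its arc length and $y$ the signed normal distance, positive on the left. These are coordinates for $|y|<y_0$, with $y_0$ small.

For small $h>0$, put $m=\lceil|\log h|\rceil$ and $N=m^2$. Let $\mathcal E_h\subset[0,\ell]$ consist of the two endpoints and three intervals. One interval has length $2mh$ and is centered at the parameter of the origin. The other two have length $2Nh$ and are centered at the parameters of $P_\pm$. Put

$$g_h(s)=h+c_1\operatorname{dist}(s,\mathcal E_h),\qquad c_1=\min\{1/4,\;y_0/(2\ell)\}.$$

Removing the channel $|y|\le g_h(s)$ from $D$ leaves two Jordan domains, $\omega^+$ on the left of $\Sigma$ and $\omega^-$ on its right. Their closures are disjoint from each other and from $\bar\gamma_\infty$. Near the tip, the channel is the rectangle $hZ_m$.

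Let $\Phi_t$ be the flow of a fixed smooth vector field equal to $\mp((x-P_\pm)\cdot e_2)e_2$ near $P_\pm$ and compactly supported in $D$, off the axis. It maps the two thin rectangles of the channel about $P_\pm$ onto

$$I_\pm=P_\pm+\,]-Nh,Nh[\,\times\,]-e^{\mp t}h,e^{\mp t}h[.$$

Put $\omega=\omega^+\cup\omega^-$ and $U_t=U[\Phi_t(\omega)]$. Normalize $U_t=0$ on $\Phi_t(\omega^-)$, and denote its value on $\Phi_t(\omega^+)$ by $r_{h,t}\in\mathcal R$. Lemma 5.1 below shows that, uniformly in $t$ as $h\to0$,

$$Nr_{h,t}\to r_t,\qquad\|U_t-U\|^2\le C/N. \tag{23}$$

**The field at the tip.** Put $\mu_t=N/\lambda_t$. The field $v_t=\mu_tU_t(h\,\cdot)$ is a local solution in $Z_m$. It vanishes on the lower side and equals $\mu_tr_{h,t}(h\,\cdot)$ on the upper side. Since $U=0$ in $D$, (23) gives $\|v_t\|^2_{Z_m}\le Cm^2$.

Apply (16) to $v_t$ and $V_{b_t}$, with $z=\frac12(1+x_2)(\mu_tr_{h,t}(hx)-b_t)$. By (22), (23) and $mh\to0$, we have $\sup_{Z_m}|\nabla z|\to0$. Hence $\|v_t-V_{b_t}\|_{Z_1}\to0$ uniformly in $t$. For $t=\pm1$, (17) and the continuity of $k(\cdot)$ give

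$$k_1(U_t)=\lambda_tN^{-1}h^{-1/2}\big(c_0(Qb_t)_1+o(1)\big).$$

Since $N^{-1}h^{-1/2}\to\infty$, a sufficiently small $h$ yields the following result.

**Theorem 5.1** *For every unit vector $k\in\mathcal C$ and every $\kappa_0>0$, there is $h>0$ such that the fields $U_t$ satisfy*

$$\|\mu_tU_t(h\,\cdot)-V^0\|_{B_1}\le\delta_2/2\qquad\text{for all }t\in[-1,1], \tag{24}$$

*and the numbers $k_1(U_1)$, $k_1(U_{-1})$ have opposite signs and modulus greater than $\kappa_0$. The set $\omega$ and the support of the flow lie in $B_2\setminus(\bar\gamma_\infty\cup\bar B_h)$.*

It remains to justify (23).

**Lemma 5.1** *The relations (23) hold uniformly in $t\in[-1,1]$.*

*Proof* In $D$, take the function equal to 1 on $\omega^+$, to 0 on $\omega^-$, and to $\frac12(1+y/g_h(s))$ in the channel. Extend it to a thin outer collar by inversion in $\partial D$ and a fixed cutoff. Compose it with $\Phi_{-t}$, and call the result $\chi$.

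Integrating $1/g_h$ shows that the integral of $|\nabla\chi|^2$ outside $I_+\cup I_-$ is $O(m)=o(N)$. In $I_\pm$, we have $\nabla\chi=e^{\pm t}e_2/(2h)$. For $r\in\mathcal R$, the strain of $\chi r$ is the symmetric part of $r\otimes\nabla\chi$. Using also (20), we find

$$\|\chi r\|^2=N\big(H_t(r)+o(1)|r|^2\big),\qquad a(U,\chi r)=-W(r)+o(1)|r|, \tag{25}$$

where $|r|$ is any norm on $\mathcal R$.

The field $w=U_t-U$ minimizes $F(w)=\frac12\|w\|^2+a(U-S,w)$ among the fields for which $U+w$ is a competitor for $\Phi_t(\omega)$. Both $0$ and $\chi r_t/N$ are such fields, so

$$F(w)\le0,\qquad NF(w)\le\tfrac12H_t(r_t)-W(r_t)+o(1). \tag{26}$$

We now bound $F(w)$ from below. Write $r=r_{h,t}$. The field $w$ vanishes on the lower side of $I_\pm$ and equals $r$ on the upper side. So the mean of $w_{,2}$ over $I_\pm$ is $e^{\pm t}r(P_\pm+e^{\mp t}he_2)/(2h)$.

By the trace and Korn inequalities on the two end squares, the integral of $|w|$ over the vertical sides is at most $Ch\|w\|_{I_\pm}$. Thus the mean of $w_{,1}$ is at most $C\|w\|_{I_\pm}/(Nh)$ in modulus. Jensen's inequality gives

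$$\|w\|^2\ge N\big(H_t(r)-o(1)|r|^2\big)\ge cN|r|^2. \tag{27}$$

The field $w^0=w-\chi r$ vanishes on $\Phi_t(\omega)$, and $\|w^0\|\le C\|w\|$ by (25) and (27). Let $\zeta$ be a cutoff equal to 1 on $B_{2h}(X)\cup B_{2h}(Y)$, supported in the concentric discs of radius $4h$, with $|\nabla\zeta|\le C/h$. The channel meets $\partial D$ only where $\zeta=1$. Hence

$$\tilde w=(1-\zeta)\,w^0\,1_{\mathbb R^2\setminus D}$$

has no jump across $\partial D$. Outside $D$, the jump of $U+\tilde w$ on the crack is $\zeta[U]+(1-\zeta)[U_t]$. So $U+\tilde w$ is a competitor for $D$, and $a(U-S,\tilde w)\ge0$.

Since $w^0-\tilde w$ has bounded support and $U=0$ in $D$,

$$|a(U-S,w^0-\tilde w)|=|a(U,\zeta w^0)|\le Ch^\alpha\|w\|.$$

Here we used (19), the boundedness of $\sigma(U)$ near $X$, and Korn's inequality. The latter applies because $w^0$ vanishes on a fixed fraction of $B_{4h}(X)$ and of each half of $B_{4h}(Y)$. Together with (25), this gives

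$$F(w)\ge\tfrac12\|w\|^2-W(r)-o(1)|r|-Ch^\alpha\|w\|. \tag{28}$$

Note that $N^{1/2}h^\alpha\to0$. From $F(w)\le0$, (27) and (28), we get $\|w\|\le CN^{-1/2}$ and $N|r|\le C$. Multiplying (28) by $N$ and using (26) and (27), we arrive at

$$\tfrac12H_t(Nr)-W(Nr)\le\tfrac12H_t(r_t)-W(r_t)+o(1).$$

The forms $H_t$ are uniformly positive definite, so $Nr\to r_t$ uniformly. Lemma 5.1 is proved. □

## 6 Optimal Control of Rigid and Stiff Inclusion Shapes

We return to the bounded body. If $G(\emptyset)=0$, there is nothing to arrest, so we exclude this case.

**Theorem 6.1** *Let $G(\emptyset)\ne0$. For every $\rho$ and every $\varkappa\ge0$, there is a rigid inclusion $\omega\in\Xi_2(\rho)$ with*

$$G(\omega)=\varkappa\,G(\emptyset),\qquad[u_2]=0\text{ near the tip}. \tag{29}$$

*In particular, problem (4) has a solution in $\Xi_2(\rho)$, and its value is zero.*

**Theorem 6.2** *For every $\varkappa\ge0$, there is $\Lambda=\Lambda(A,\varkappa)$ with the following property. For all $\Omega,\gamma,f$ with $G(\emptyset)\ne0$, every $\rho$, and every constant tensor $\tilde A\ge\Lambda A$, there is an elastic inclusion $\omega\in\Xi_1(\rho)$ satisfying (29). In particular, if $\tilde A\ge\Lambda(A,0)A$, problem (4) has a solution in $\Xi_1(\rho)$, and its value is zero.*

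*Proof of Theorems 6.1 and 6.2* Consider any sequence of data $\Omega_n,\gamma_n,f_n,\rho_n$ with $G(\emptyset)\ne0$. The inclusions are either all rigid, or elastic with tensors $A_n\ge nA$. It suffices to show that (29) can be achieved for some $n$. Theorem 6.1 then follows from a constant sequence, and Theorem 6.2 by contradiction.

Let $u_n^0$ be the solutions without inclusions. Rescale by $v\mapsto|k(u_n^0)|^{-1}s_n^{-1/2}v(s_n\,\cdot)$, with $s_n<\rho_n/2$ sufficiently small, and keep the notation. After passing to a subsequence, we may assume that:

- $B_n\subset\Omega_n$, and $\gamma_n$ is longer than $n$;
- $\|f_n\|_\infty\to0$;
- $\|u_n^0-S\|_{B_R}\to0$ for every $R$, where $S=S_k$ and $k\in\mathcal C$ is a unit vector.

By (13), we need an inclusion in $B_2$ for which the crack is closed near the tip and $k(u)=(\kappa_n,0)$. The numbers $\kappa_n$ are bounded in modulus by some $\kappa_0=\kappa_0(A,\varkappa)$. Take $\omega^\pm,\Phi_t,h$ from Theorem 5.1 for these $k,\kappa_0$.

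Exhaust $\omega^\pm$ by increasing smooth Jordan domains $\omega_n^\pm\Subset\omega^\pm$, and put $\omega_n=\omega_n^+\cup\omega_n^-$. Let $u_{n,t}$ be the solution with the inclusion $\Phi_t(\omega_n)$. We claim that

$$t_n\to t\quad\Longrightarrow\quad\|u_{n,t_n}-U_t\|_{B_2}\to0. \tag{30}$$

First we explain how to move a field with the inclusion. Suppose that $v$ equals $r^\pm\in\mathcal R$ on $\Phi_t(\omega^\pm)$. Choose a smooth field $\bar v$ equal to $r^\pm$ near the closures of these two sets. For $t'$ close to $t$, the field

$$\bar v+(v-\bar v)\circ\Phi_{t-t'} \tag{31}$$

equals $r^\pm$ on $\Phi_{t'}(\omega^\pm)$. It equals $v$ off the support of the flow, and it tends to $v$ in $H^1$ as $t'\to t$.

Let $w_R$, $R>2$, be the truncation (18) of $U_t-S$. Apply (31) to the competitor $S+w_R$ with $t'=t_n$, and call the result $v_n$. Choose $r_n\in\mathcal R$ such that $u_n^0-r_n\to S$ in $H^1$ on the slit disc $B_{4R}$, and put

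$$\hat w_n=\zeta_{2R}\,(v_n+r_n-u_n^0).$$

Then $u_n^0+\hat w_n$ is admissible and rigid on both parts of the inclusion, and $\hat w_n\to w_R$ in $H^1$. Since $a(S,w_R)=0$,

$$\Pi_n(u_n^0+\hat w_n)-\Pi_n(u_n^0)\to\tfrac12\|w_R\|^2.$$

On the other hand, $\Pi_n(v)-\Pi_n(u_n^0)\ge\frac12\|v-u_n^0\|^2$ for every admissible $v$. Write $u_n=u_{n,t_n}$. Using its minimality and letting $R\to\infty$, we obtain

$$\limsup_{n\to\infty}\Big(\|u_n-u_n^0\|^2+\int_{\Phi_{t_n}(\omega_n)}(A_n-A)\varepsilon(u_n):\varepsilon(u_n)\Big)\le\|U_t-S\|^2. \tag{32}$$

The integral is absent in the rigid case.

Modulo $\mathcal R$, every subsequence of $u_n$ therefore has a further subsequence converging weakly in $H^1$ on all slit discs. Each compact subset of $\Phi_t(\omega)$ lies in $\Phi_{t_n}(\omega_n)$ for large $n$, so the strain of the limit vanishes there. The limit is thus a competitor for $\Phi_t(\omega)$, and by (32) it equals $U_t$ modulo $\mathcal R$. Weak convergence and (32) imply that $\varepsilon(u_n-u_n^0)$, extended by zero, converges strongly to $\varepsilon(U_t-S)$. This proves (30).

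By (30), (24) and the compactness of $[-1,1]$, we can fix $n$ so large that

$$\|\mu_tu_{n,t}(h\,\cdot)-V^0\|_{B_1}+\mu_th^2\|f_n\|_\infty\le\tfrac34\delta_2\qquad\text{for all }t, \tag{33}$$

and the numbers $k_1(u_{n,\pm1})$ have opposite signs and modulus greater than $\kappa_0$. By (15), the crack is closed near the tip and $k_2(u_{n,t})=0$ for all $t$.

In the rigid case, $u_{n,t}$ is continuous in $t$ in the energy norm. Indeed, the constraint sets converge in the sense of Mosco: (31), applied to $\omega_n$, provides recovery sequences, and weak limits remain rigid on the inclusion. The intermediate value theorem gives $t$ with $k_1(u_{n,t})=\kappa_n$.

In the elastic case, join $\omega_n^+$ to $\omega_n^-$ by a thin bridge in $B_2\setminus(\bar\gamma_\infty\cup\bar B_h)$ and round the corners. This gives a smooth Jordan domain $\omega'$ with $|\omega'\triangle\omega_n|$ as small as we wish. The tensor $A_n$ is now fixed. By (2), the solutions for $\Phi_t(\omega')$ are continuous in $t$ and uniformly close to $u_{n,t}$. For a thin enough bridge, they satisfy (33) with $\delta_2$ on the right, as well as the conditions at $t=\pm1$. The intermediate value theorem applies again. Theorems 6.1 and 6.2 are proved. □

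## 7 Optimal Control of Inclusions with Low Contrast

We now show that Theorem 6.2 fails without a condition on the contrast.

**Theorem 7.1** *There are $\beta_1,C>0$, depending only on $A$, with the following property. Let $G(\emptyset)\ne0$, $0<\beta\le\beta_1$, and $(1-\beta)A\le\tilde A\le(1+\beta)A$. There is $\rho_0>0$, depending on the data and on $\beta$, such that for $0<2d\le\rho\le\rho_0$ every elastic inclusion $\omega\subset B_\rho\setminus B_d$ satisfies*

$$\Big(\frac d\rho\Big)^{C\beta}\le\frac{G(\omega)}{G(\emptyset)}\le\Big(\frac\rho d\Big)^{C\beta}. \tag{34}$$

*Proof* Let $u^0$ be the solution without inclusions, and put $k^0=k(u^0)\ne0$. Choose $\rho_0$ so that the quantity (10), formed with $u^0$ and $k^0$, is at most $\beta|k^0|$ for all $s\le\rho_0$. By (2), $\|u-u^0\|\le C\beta\rho^{1/2}|k^0|$. Hence, for $u$, we have $e(\rho,k^0)\le C_1\beta|k^0|$.

Define $k^j$ by iterating Lemma 3.2, and put $e_j=e(\theta^j\rho,k^j)$. Let $C_2=\max(C_1,4C)$, with $C$ from (11). If $e_j\le C_2\beta|k^j|$, then

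$$|k^{j+1}-k^j|\le C(C_2+1)\beta|k^j|,\qquad e_{j+1}\le\tfrac34C_2\beta|k^j|\le C_2\beta|k^{j+1}|,$$

provided that $\beta_1$ is small. By induction, these bounds hold for all $j$.

Stop at the first $j$ with $\theta^j\rho\le d$, so that $j+1\le C\log(\rho/d)$. Since $B_d$ contains no inclusion, (12) gives $|k(u)-k^j|\le C\beta|k^j|$. Each of these $j+1$ steps changes $Lk\cdot k$ by a factor $1+O(\beta)$. Now (34) follows from (13). □

The same proof shows that

$$e(d,k(u))\le C\beta|k(u)|. \tag{35}$$

We use this to prove that the exponents in (34) have the right order.

**Theorem 7.2** *There are $\beta_2\in\,]0,\beta_1]$ and $c>0$, depending only on $A$, with the following property. Let $G(\emptyset)\ne0$, $\tilde A=(1\pm\beta)A$ with $0<\beta\le\beta_2$, and $\rho\le\rho_0$. For every $0<d\le c\rho$, there are $\omega',\omega''\in\Xi_1(\rho)$, disjoint from $B_d$, with*

$$\frac{G(\omega')}{G(\emptyset)}\le\Big(\frac d\rho\Big)^{c\beta},\qquad\frac{G(\omega'')}{G(\emptyset)}\ge\Big(\frac\rho d\Big)^{c\beta}. \tag{36}$$

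*Consequently, the supremum in (4) over $\Xi_1(\rho)$ is zero and is not attained.*

*Proof* For $k\ne0$, the density $q_k=\sigma(S_k):\varepsilon(S_k)$ is not identically zero and tends to zero at both ends of each horizontal line. So $\partial_1q_k$ takes both signs off the axis.

By homogeneity and compactness, there is a finite family of discs $\Delta$ with two properties. First, the doubled concentric discs have closures in $B_1\setminus\bar B_{d_0}$, off the axis, for some $d_0>0$. Second, for each $k\in\mathcal C$, the integral $\int_\Delta\partial_1q_k$ is at least $c|k|^2$ for one disc and at most $-c|k|^2$ for another.

Let $\omega\subset B_\rho\setminus B_d$, $d\le\rho/2$, be an inclusion with solution $u$, and put $k=k(u)$. Let $s=\theta^jd$, where $j\ge1$ will be fixed below. Denote by $u'$ the solution for $\omega\cup s\Delta$, and put $z=u'-u$. By (12), (35) and (2),

$$e(s,k)\le C\beta|k|,\qquad\|z\|\le C\beta s^{1/2}|k|. \tag{37}$$

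Let $\eta$ be a cutoff between $B_{d/2}$ and $B_d$. Let $\eta_\Delta$ be a cutoff at scale $s$, equal to 1 near $s\bar\Delta$ and supported in the doubled disc. Both values of $G$ can be computed with $\eta-\eta_\Delta$. The gradients of $\eta$ and $\eta_\Delta$ vanish on the inclusions, so each of the four resulting values of $J$ is invariant under adding rigid displacements. Korn's inequality, (35) and (37) give

$$|J(u';\eta)-J(u;\eta)|\le Cd^{-1/2}|k|\,\|z\|\le C\beta\theta^{j/2}|k|^2.$$

Near the support of $\eta_\Delta$, the field $u$ is $H^2$. Expanding (3) in $z$ and integrating the linear terms by parts, we obtain

$$J(u';\eta_\Delta)-J(u;\eta_\Delta)=-a(z,\eta_\Delta u_{,1})+O(s^{-1}\|z\|^2).$$

The equations for $u$ and $u'$ give

$$-a(z,\eta_\Delta u_{,1})=\pm\beta\int_{s\Delta}\sigma(u'):\varepsilon(u_{,1}).$$

By (37) and the interior $H^2$ estimate, replacing $u'$ and $u$ with $S_k$ on the right causes an error $O(\beta^2|k|^2)$. Altogether,

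$$G(\omega\cup s\Delta)-G(\omega)=\mp\frac\beta2\int_\Delta\partial_1q_k+O\big(\beta\theta^{j/2}+\beta^2\big)|k|^2.$$

Fix $j$ large and $\beta_2$ small. By choosing $\Delta$, we can multiply $|G|$ by a factor at most $1-c\beta$, or by a factor at least $1+c\beta$. The new inclusion avoids the disc of radius $d_0\theta^jd$.

Start with the empty set and $d=\rho/2$, and repeat this step as long as the prescribed inner radius allows. The number of steps is comparable to $\log(\rho/d)$. Finally, join the discs into one smooth Jordan domain by thin bridges in the slit annulus. By (2), this changes $G$ arbitrarily little, which proves (36).

Letting $d\to0$ shows that the supremum in (4) is zero. Every $\omega\in\Xi_1(\rho)$ has positive distance from the tip, so $G(\omega)<0$ by (34). Theorem 7.2 is proved. □

## 8 Conclusions and Further Remarks

For a straight nonpenetrating crack in a homogeneous plane body with $G(\emptyset)\ne0$, the elementary bound $G\le0$ is the only restriction on the cost produced by two small rigid inclusions. The bound is attained by such a pair, and also by one sufficiently stiff elastic inclusion. In these cases an optimal shape exists without any compactness assumption. For the tensors $(1\pm\beta)A$ with small $\beta>0$ and inclusions near the tip, the optimal value is the same, but maximizing sequences approach the tip and no optimal shape exists. Thus the existence theorem for elastic inclusions in [5] does not extend to all smooth shapes without a condition on the materials.

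The arresting shape is tuned to the load, and the threshold $\Lambda$ comes from a compactness argument, so we have no numerical value for it. We have not decided whether one connected rigid inclusion always suffices. Intermediate contrasts and very soft inclusions also remain open.
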